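# Uniqueness and Exact Recovery of the Distance-Feature Decomposition for Generic Networks: a Rigidity Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distance-feature model writes the latencies among $n$ nodes as the entrywise product of a $d$-dimensional Euclidean distance matrix and a feature matrix of rank $r$. The product typically has full rank, and it is not evident that it determines its factors. For $d\ge2$, generic node positions and any feature matrix without zero entries, we prove that all decompositions with the same bounds on dimension and rank give the same positions, up to a Möbius transformation and $O(d^2r)$ exceptional nodes. The features may depend arbitrarily on the positions, an additive term of rank $r$ is allowed, and the dependence on $r$ is optimal. If the features are also generic, the additive term is absent and $n\ge Cd^2r$, then with high probability $O(n(r+d+\log n))$ uniformly random exact measurements determine every latency. This order is optimal. These uniqueness results carry no bound on running time. For generic data and exact measurements of chosen pairs, we give an algorithm that uses a number of arithmetic operations and square roots polynomial in $n$, $d$ and $r$. Outside a seed of $O(dr^2+d^2)$ nodes it needs $\max\{4r-2,\,2r+d+1\}$ probes per node, within a factor of two of the optimum.**

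***Index Terms*—Matrix Completion; Internet Latency Estimation; Rigidity; Möbius Transformations.**

## I. Introduction

A network coordinate system predicts the latencies between all pairs of nodes from a few probes per node. Some systems place the nodes in a Euclidean space [1], [2]. Others fit a matrix of low rank [3], [4]. The first kind describes propagation delay, while the second can express asymmetry and violations of the triangle inequality.

Zhu, Liu, Niu, Li and Zhao [5], following [6], combined the two for networks of personal devices. Their model is $M=D\circ F$, where $D$ holds the distances between points in $\mathbb R^d$, the matrix $F$ has low rank $r$, and $\circ$ is the entrywise product. They interpret $D$ as geography and $F$ as connectivity. Their procedure embeds the measurements, divides by the resulting distances, and completes the quotient. It performs well on their data, but it has no recovery guarantee.

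Two basic questions remain. Can geography and connectivity be told apart from their product? If so, how many measurements are needed? Low-rank completion does not answer them, because $M$ has full rank. Squaring its entries gives a matrix of rank about $dr^2/2$, far more than the $2r+d$ parameters of a node.

We answer both questions for generic positions in dimension $d\ge2$. Competing explanations of the data are arbitrary, subject to the same bounds $d$ and $r$.

*First*, we prove that low-rank distortion cannot hide geography. Any $F$ of rank at most $r$ without zero entries leaves the positions determined up to a Möbius transformation, apart from $O(d^2r)$ nodes. This holds even if $F$ is chosen adversarially and a second matrix of rank at most $r$ is added. For fixed $d$, the rank may thus be a small constant fraction of $n$. Both the Möbius ambiguity and a number of exceptions of order $r$ are unavoidable.

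*Second*, we find the order of the number of uniformly random measurements needed. For generic features and $n\ge Cd^2r$, it takes $\Theta(n(r+d+\log n))$ exact entries to determine the whole decomposition. For arbitrary features we give guarantees for most nodes that tolerate corrupted measurements. For fixed $d$ and $r$, random positions and bounded parameters with $F$ bounded away from zero, we also allow bounded random noise.

*Third*, we give an exact algorithm based on linear algebra, for generic data and chosen probes. It finds the geography of a seed by intersecting two subspaces. Every further node then locates itself by solving two linear systems, using $O(r+d)$ probes.

Sec. II discusses earlier work, and Sec. III defines the model. Sec. IV proves the main uniqueness theorem. Sec. V treats random measurements, Sec. VI presents the algorithm, and Sec. VII lists what remains open.

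## II. Relation to Prior Work

Exact matrix completion began with [7]. The best current bounds recover a $\mu$-incoherent matrix of rank $\rho$ from $O(\mu\rho n\log n)$ entries [8], [9], and most rows and columns can be recovered without incoherence [10]. Lifting methods [11] extend completion to some matrices of high rank. Applied to $M\circ M$, low-rank methods need at least order $ndr^2$ entries for large $n$, and they do not separate the factors. Spectral estimators apply to general distance and kernel matrices [12], [13], but they give approximations in mean square.

Uniqueness for generic data is the subject of rigidity theory, both for distances [14] and for low-rank matrices [15], [16]. Those works treat one of the two structures at a time. For $r=1$ and complete data, our question reduces to the classical fact that maps preserving cross-ratios are Möbius transformations [17]. We know of no earlier uniqueness theorem for the model with $r\ge2$.

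Two ideas in our main proof come from elsewhere. Conditioning on a random set of nodes to make others independent is the pinning argument of [18], [19], which we use with transcendence degree in place of entropy. The principle that many independent square roots obstruct a description with few parameters appears in algebraic complexity [20], [21]. Here the competing positions are arbitrary, so their square roots may cancel ours. The main task is to show that such cancellation forces a Möbius transformation.

## III. The Distance-Feature Model and Its Symmetries

### A. Problem Definition and Our Model

For positions $x=(x_1,\dots,x_n)$ in $\mathbb R^d$, let $D(x)_{ij}=\|x_i-x_j\|$. A *$(d,r)$-model* is a representation

$$M=D(x)\circ F+G,\qquad \operatorname{rank}F\le r,\quad\operatorname{rank}G\le r. \tag{1}$$

The case $G=0$ is the model of [5]. The case $F_{ij}=1$, $G_{ij}=h_i+h_j$ is Vivaldi with heights [2]. When $G=0$, we write $F_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^r$ and call $(x,u,v)$ a *factorization*. Only off-diagonal entries of $M$ are measured or compared.

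A list of real numbers is *generic* if it is algebraically independent over $\mathbb Q$. This holds almost surely under any joint density. Throughout, $d\ge2$, $r\ge1$, and $C$ is a sufficiently large absolute constant.

The matrix of a generic factorization has full rank. Indeed, $D(x)$ is nonsingular for distinct points [22], so $\det(D(x)\circ F)$ is a nonzero polynomial in $(u,v)$ with coefficients algebraic over $\mathbb Q(x)$.

### B. Möbius Symmetry

For a point $z$, put $q(z)=\sum_l z_l^2$ and $X(z)=(1,z,q(z))$. On $\mathbb R^{d+2}$ define

$$\langle(s,p,t),(s',p',t')\rangle=st'+ts'-2p^\top p'.$$

This form has signature $(1,d+1)$, and $\langle X(z),X(z')\rangle=q(z-z')$. The lines through the vectors $X(z)$ are dense in its null cone. Hence a quadratic form that vanishes on all $X(z)$ is a multiple of this one.

A *Lorentz matrix* is a matrix $g$ that preserves the form. A real one defines a *Möbius map* $\varphi$, with $\varphi(z)=z'$ when $gX(z)$ is proportional to $X(z')$. These maps are the compositions of similarities and inversions in spheres [17].

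A Möbius map is determined by its values at $d+2$ generic points. To see this, suppose $gX(x_i)=\mu_iX(x_i)$ at such points. Then $\mu_i\mu_j=1$ for all $i\ne j$, so $g=\pm I$. The same argument applies to complex $g$.

Given positions $x$ and $y$, we say that $\varphi$ *matches* node $i$ if $\varphi(x_i)=y_i$. After a choice of the sign of $g$, the matched nodes satisfy $X(y_i)=\lambda_i^2gX(x_i)$ with $\lambda_i>0$. Consequently

$$D(y)_{ij}=\lambda_i\lambda_jD(x)_{ij}. \tag{2}$$

The features can absorb these factors. We therefore call two factorizations *equivalent* if, for a real Lorentz matrix $g$, an invertible $A$ and positive numbers $\lambda_i$, every node satisfies

$$X(y_i)=\lambda_i^2gX(x_i),\qquad u_i'=Au_i/\lambda_i,\qquad v_i'=A^{-\top}v_i/\lambda_i. \tag{3}$$

Equivalent factorizations give the same latencies.

An equivalence class has dimension at most $r^2+\binom{d+2}2$. Near a generic point, the map from parameters to measured entries has constant rank. A set $\Omega$ of entries can therefore determine a generic factorization up to equivalence only if

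$$|\Omega|\ge(2r+d)n-r^2-\tbinom{d+2}{2}. \tag{4}$$

## IV. Uniqueness of Geography under Arbitrary Features

### A. A Rigidity Inequality

Our main theorem says that two models can agree on many entries only if they share their geography on many nodes.

**Theorem 1.** *Let $x$ be generic. Let $M=D(x)\circ F+G$ and $M'=D(y)\circ F'+G'$ be $(d,r)$-models, with $y,F,G,F',G'$ otherwise arbitrary. Let $\beta$ be the fraction of ordered pairs $i\ne j$ with $M_{ij}=M'_{ij}$ and $F_{ij}\ne0$. Then some Möbius map matches at least*

$$\left(\beta-600\,(d^2r/n)^{1/3}\right)n$$

*nodes.*

*Proof.* The argument uses two lemmas. A prime divisor of a product $V\times V'$ is called *horizontal* if it dominates both factors. Such a divisor meets the smooth locus, so orders of vanishing along it are defined.

**Lemma 1.** *Let $V,V'$ be irreducible varieties over an algebraically closed field $K\subset\mathbb C$. Let $x,y$ on $V$ and $x',y'$ on $V'$ be regular maps to affine $d$-space, with $x$ and $x'$ dominant. Put $a=q(x-x')$ and $b=q(y-y')$.*

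*(i) The function $a$ has odd order along some horizontal divisor.*

*(ii) Suppose that $b\not\equiv0$ and that the orders of $a$ and $b$ have the same parity along every horizontal divisor. Then there is a Lorentz matrix $g$ over $K$ with $gX(x)\propto X(y)$ on $V$ and $gX(x')\propto X(y')$ on $V'$.*

Lemma 1 is proved in the Appendix.

**Lemma 2.** *Let $\Phi_1,\dots,\Phi_m$ be complex polynomials of degree at most two in $N$ variables. Suppose that every subset of them is exactly the set that is nonzero at some point. Then $m<5N$.*

*Proof of Lemma 2.* By [23, Theorem 1.1], such polynomials have at most $\binom{2m+N}{N}$ zero patterns. With $t=m/N$, this gives $2^t\le e(1+2t)$, which fails for $t\ge5$. □

We return to Theorem 1. Let $\kappa n$ be the largest number of nodes matched by one Möbius map, and put $\eta=(d^2r/n)^{1/3}$. We may assume $\eta\le1/100$. Set $L=\lceil2d/\eta\rceil$ and $\ell=\lfloor r/(6\eta)\rfloor$. Then

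$$L\ell\le\frac{\eta n}{2d},\qquad \ell-1\ge\frac r{7\eta}. \tag{5}$$

*Step 1: finding independent nodes.* Put $z_i=(x_i,y_i)$. For a set $S$ of nodes, let $H(\cdot\mid S)$ denote transcendence degree over $\mathbb Q(z_i:i\in S)$. Order the nodes uniformly at random, and let $S_t$ consist of the first $t$. Let $h(t)$ be the expectation of $H(z_i\mid S_t)$ for the node $i$ in any fixed later position.

The function $h$ is nonincreasing and takes values in $[0,2d]$. Hence $h(t)-h(t+\ell)\le\eta$ for some $t\in\{0,\ell,\dots,(L-1)\ell\}$. Fix this $t$, put $S=S_t$, and let $I$ consist of the next $\ell$ nodes. Call the node $i\in I$ in position $t'$ *fresh* if

$$H(z_i\mid S_{t'-1})=H(z_i\mid S)\quad\text{and}\quad H(x_i\mid S)=d.$$

Transcendence degrees are integers, so the first condition fails with probability at most $h(t)-h(t'-1)\le\eta$. Since $x$ is generic,

$$\sum_{i\notin S}H(x_i\mid S)\ge H\big((x_i)_{i\notin S}\mid S\big)\ge dn-2dt.$$

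Thus at most $dt$ nodes outside $S$ violate the second condition. By (5), it fails with probability at most $dt/(n-t)\le\eta$.

Let $K$ be the algebraic closure of $\mathbb Q(z_i:i\in S)$ in $\mathbb C$, and let $V_i$ be the irreducible $K$-variety with generic point $z_i$. By the first condition and the chain rule, the transcendence degrees of the fresh $z_i$ over $K$ add. The field $K'$ that they generate over $K$ is therefore the function field of the product of their varieties. By the second condition, the position map $x$ is dominant on each of these varieties.

Choose an ordered pair $(i,j)$ of distinct nodes of $I$ uniformly at random. It is uniform among all ordered pairs, and both nodes are fresh with probability at least $1-4\eta$.

*Step 2: pairs explained by a Möbius map.* Suppose that $H(x_i\mid S)=d$ and that a Lorentz matrix $g$ over $K$ satisfies $gX(x_i)\propto X(y_i)$. If $\tilde g$ is another, then $g^{-1}\tilde gX(z)\propto X(z)$ holds at $z=x_i$, and hence identically. So $\tilde g=\pm g$.

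Complex conjugation preserves $K$ and fixes $z_i$, so $\bar g=\pm g$. If $\bar g=-g$, then $\sqrt{-1}\,g$ is real and reverses the sign of the form, which its signature forbids. Thus $g$ is real. It defines a Möbius map $\varphi_i$ that depends only on $S$ and $i$.

Call $(i,j)$ *conformal* if $\varphi_i$ exists and matches $j$. Given $S$ and $i$, the node $j$ is uniform among $n-t-1$ nodes. The pair is therefore conformal with probability at most

$$\frac{\kappa n}{n-t-1}\le\kappa+\eta.$$

*Step 3: the remaining pairs.* Fix the ordering. Consider the fresh, nonconformal ordered pairs that are counted by $\beta$. Let $E$ contain one of them for each unordered pair that occurs. We show that $|E|<40\ell r$.

Factor the restrictions of $F,F',G,G'$ to $I\times I$ with inner dimension $r$. Collect the $8\ell r$ entries of the factors in a vector $\theta^*$. For $e=(i,j)\in E$, put $a_e=q(x_i-x_j)$ and $b_e=q(y_i-y_j)$, and define

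$$\Phi_e(\theta)=\sqrt{a_e}\,F_e(\theta)-\sqrt{b_e}\,F'_e(\theta)+G_e(\theta)-G'_e(\theta). \tag{6}$$

The four matrix entries are quadratic polynomials in $\theta$ with integer coefficients. We have $\Phi_e(\theta^*)=0$ and $a_eF_e(\theta^*)\ne0$.

Choose a horizontal divisor $\Gamma_e$ of $V_i\times V_j$ as follows.

- If $b_eF'_e(\theta^*)=0$, take one along which $a_e$ has odd order, using Lemma 1(i).
- Otherwise, take one along which exactly one of $a_e,b_e$ has odd order. It exists by Lemma 1(ii), since $e$ is not conformal.

The product of $\Gamma_e$ with the other fresh varieties defines a valuation $\nu_e$ on $K'$. This divisor dominates the product belonging to any other pair $e'$. Hence $\nu_e(a_{e'})=0$, and $\nu_e(b_{e'})=0$ whenever $b_{e'}\ne0$.

Let $E_0\subset E$ and $\nu=\sum_{e\in E_0}\nu_e$. The character $c\mapsto(-1)^{\nu(c)}$ is trivial on squares. By Kummer theory, the rule $\sqrt c\mapsto(-1)^{\nu(c)}\sqrt c$ defines a $K'$-automorphism of the field generated over $K'$ by the nonzero square roots in (6). Extend it to an automorphism $\tau$ of $\mathbb C$, and apply $\tau$ to the equations $\Phi_e(\theta^*)=0$.

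If $e\notin E_0$, the coefficients of $\Phi_e$ are fixed, so $\Phi_e(\tau\theta^*)=0$. If $e\in E_0$, the coefficient of exactly one nonzero term in (6) changes sign. Then $\Phi_e(\tau\theta^*)$ is twice that term evaluated at $\tau\theta^*$, which is nonzero because $\tau$ is injective. Every zero pattern therefore occurs, and Lemma 2 gives $|E|<40\ell r$.

Combining the three steps with (5) yields

$$\beta\le4\eta+(\kappa+\eta)+\frac{80\ell r}{\ell(\ell-1)}\le\kappa+565\eta. \qquad\square$$

### B. Uniqueness from Complete Data

**Corollary 2.** *In Theorem 1, suppose that $M_{ij}=M'_{ij}$ and $F_{ij}\neq0$ for all $i\ne j$. Then one Möbius map matches all but $Cd^2r$ nodes. Among the matched nodes, $G_{ij}=G'_{ij}$ and $F_{ij}=\lambda_i\lambda_jF'_{ij}$ for all but $80rn$ ordered pairs $i\ne j$.*

*Proof.* Put $w=6000^3d^2r$. On any set of at least $w$ nodes, Theorem 1 gives a Möbius map that matches nine tenths of them. For the first claim we may assume $n\ge2w$, so some $\varphi$ matches at least $w$ nodes.

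Suppose that $\varphi$ also misses $w$ nodes. Apply the theorem to $w$ matched and $w$ unmatched nodes. The resulting map matches at least $0.8w\ge d+2$ nodes of each kind. The first kind forces it to equal $\varphi$, and the second kind gives a contradiction.

On the matched nodes, put $F''_{ij}=\lambda_i\lambda_jF'_{ij}$, a matrix of rank at most $r$. By (2),

$$\sqrt{a_e}\,(F-F'')_e+(G-G')_e=0.$$

The $a_e$ for different unordered pairs are distinct irreducible polynomials in $\mathbb Q[x]$. Automorphisms can therefore change the signs of their square roots independently. If either term above is nonzero, then both are, and a sign change breaks the equation. The argument of Step 3, with at most $8rn$ variables, shows that fewer than $40rn$ unordered pairs have this property. □

The corollary also describes the extraction step of [5]. Suppose that $M=D(x)\circ F$ satisfies its hypotheses, and that an embedding $y$ differs from every Möbius image of $x$ at $w>Cd^2r$ or more nodes. Then the quotient of $M$ by $D(y)$ has rank at least $w/(Cd^2)$, whatever diagonal it is given. Extraction can produce an exactly low-rank matrix only if the embedding has already found the geography.

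### C. Sharpness

Exceptions of order $r$ are necessary. Let $F$ be the all-ones matrix, and obtain $y$ by moving $\lfloor(r-1)/2\rfloor$ nodes to new, distinct positions. The matrix $F'_{ij}=D(x)_{ij}/D(y)_{ij}$, with ones on the diagonal, differs from $F$ only in the corresponding rows and columns. It has rank at most $r$ and gives the same latencies.

The hypothesis $d\ge2$ is also necessary. On a line,

$$|x_i-x_j|\,(x_i^2+x_ix_j+x_j^2)=|x_i^3-x_j^3|,$$

so a feature matrix of rank three hides the map $z\mapsto z^3$. Collinear points give the same example in $\mathbb R^d$, so some assumption on the positions is needed as well.

## V. Recovery from Uniformly Random Measurements

Let $\Omega$ contain each off-diagonal entry independently with probability $R$, the sample rate.

### A. Arbitrary Features and Corrupted Measurements

**Theorem 3.** *Let $x$ be generic and $0<\varepsilon<1$. Suppose that $n\ge Cd^2r/\varepsilon^3$ and $R\ge C(r+d)/(\varepsilon^2n)$. With probability at least $1-2e^{-n}$, the following holds for all models $M,M'$ as in Theorem 1 in which $F$ has no off-diagonal zero. If they agree on a fraction $\beta$ of $\Omega$, then they agree on a fraction at least $\beta-\varepsilon$ of all pairs, and one Möbius map matches at least $(\beta-\varepsilon)n$ nodes.*

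*Proof.* Agreement at $e$ is a fixed semialgebraic condition on the six numbers $a_e,b_e,F_e,F'_e,G_e,G'_e$. Each is a polynomial of degree two in $O(n(r+d))$ parameters. The agreement sets therefore have VC dimension $O(n(r+d))$ [24].

For a class of VC dimension $v$, a sample of size $m$ estimates all densities within $O(\sqrt{(v+n)/m})$, except with probability $e^{-n}$ [25]. This also holds without replacement, by the comparison theorem of [26]. Moreover, $|\Omega|\ge Rn(n-1)/2$ except with probability $e^{-n}$. All agreement fractions are thus estimated within $\varepsilon/2$. Now apply Theorem 1. □

Suppose an adversary replaces a fraction $\alpha$ of the measurements. A model that fits as many measurements as possible agrees with the truth on at least a fraction $1-2\alpha$ of $\Omega$. It therefore places all but $(2\alpha+\varepsilon)n$ nodes correctly, up to one Möbius map.

### B. Exact Recovery for Generic Features

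**Theorem 4.** *Let $(x,u,v)$ be a generic factorization. Suppose that $n\ge Cd^2r$ and $R\ge C(r+d+\log n)/n$. With probability at least $1-1/n$, every factorization $(y,u',v')$ with the same $d$ and $r$ that reproduces the entries in $\Omega$ is equivalent to $(x,u,v)$. In particular, it predicts every latency exactly.*

*Proof.* We first establish (3) on nine tenths of the nodes. Apply Theorem 3 with $\varepsilon=10^{-3}$. On the matched nodes, put $u_i''=\lambda_iu_i'$, $v_i''=\lambda_iv_i'$ and

$$\Delta_{ij}=u_i^\top v_j-u_i''^\top v_j''.$$

Including its diagonal, $\Delta$ has at most $2\varepsilon n^2$ nonzero entries. Discard the unmatched nodes and those whose row or column contains more than $n/20$ nonzero entries. A set $S$ of at least $0.9n$ nodes remains. Restrict all matrices to $S$, and write

$$\Delta=[\,U\ \ U''\,]\,[\,V\ \ {-V''}\,]^\top.$$

Let $\rho$, $r+\rho_1$ and $r+\rho_2$ be the ranks of these three matrices. Sylvester's inequality gives $\rho\ge\rho_1+\rho_2$. By symmetry, assume $\rho_1\le\rho/2$. The column spaces of $U$ and $\Delta$ lie in a space of dimension $r+\rho_1$, so their intersection has dimension $t\ge\rho/2$.

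It follows that some $t$ columns of $U$ are linear combinations of its other columns and of $\rho$ columns of $\Delta$. Over the field generated by the other columns of $U$, these $t$ columns have transcendence degree $t|S|$. Counting coefficients and nonzero entries, and using $\rho\le2r$, gives

$$t|S|\le t(r+\rho)+\rho n/20\le t(3r+n/10).$$

This forces $t=0$, so $\Delta=0$. Two factorizations of a rank-$r$ matrix with inner dimension $r$ differ by an invertible matrix. Hence (3) holds on $S$ for some $g$ and $A$.

Fix these $g,A$, and let $W$ be the set of nodes at which (3) holds for no $\lambda_i>0$. Then $|W|\le n/10$.

We use the following property of $\Omega$: every nonempty set of at most $n/2$ nodes contains a node with at least $r+d+1$ measured entries in each direction to the complement. For a fixed set, these events are independent across its nodes. By the Chernoff bound, each fails with probability at most $2e^{-nR/16}\le n^{-3}$. The property therefore fails with probability at most $\sum_{w\ge1}n^{w}n^{-3w}\le2n^{-2}$.

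Suppose $W$ is nonempty, and choose such a node $i\in W$. Write $g^{-1}X(y_i)=cP$, where $c>0$ and $P$ is a null vector of Euclidean length one. Put $p=\sqrt c\,A^{-1}u_i'$. Every measured entry $(i,j)$ with $j\notin W$ gives

$$\langle P,X(x_j)\rangle\,(p^\top v_j)^2=q(x_i-x_j)\,(u_i^\top v_j)^2. \tag{7}$$

The pair $(P,p)$ has transcendence degree at most $d+r$. If (7) were not a polynomial identity in $(x_j,v_j)$, adjoining $(P,p)$ to $\mathbb Q(x_i,u_i)$ would lower the joint transcendence degree of these neighbors by at least $d+r+1$. This is impossible.

So (7) is an identity, and $P$ is a positive multiple of $X(x_i)$. The first equation in (3) follows. Then $r$ outgoing and $r$ incoming measurements give the other two. This contradicts $i\in W$. □

The sample rate is optimal up to a constant factor. The term $r+d$ is required by (4). The logarithm is required because for $R\le(\log n)/(2n)$ some row is unmeasured with high probability.

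### C. Noisy Measurements

Call a $(d,r)$-model *$\Lambda$-bounded* if its positions have norm at most $\Lambda$, and $F$ and $G$ are products of factors with $r$ columns whose rows have norm at most $\Lambda$.

**Theorem 5.** *Fix $d,r,\Lambda$, a number $0<\varepsilon<1$, and a probability density on the ball of radius $\Lambda$. There is a constant $C'$, depending on these, with the following property.*

*Draw the positions independently from this density. Let $M$ be any $\Lambda$-bounded model with these positions and $|F_{ij}|\ge1/\Lambda$ for $i\ne j$. Observe $M_e+\xi_e$ for $e\in\Omega$, where the $\xi_e$ are centered, bounded by $\Lambda$, and independent of each other and of $(M,\Omega)$. Suppose that $n\ge C'$ and $R\ge C'/n$.*

*With probability at least $1-\varepsilon$, the positions $y$ of every least-squares fit among $\Lambda$-bounded models satisfy $\|y_i-\varphi(x_i)\|\le\varepsilon$ for some Möbius map $\varphi$ and all but $\varepsilon n$ nodes.*

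*Proof.* Let $w=Cd^2r$. The sets $\{i:\|y_i-\varphi(x_i)\|\le\varepsilon\}$, indexed by $\varphi$, have VC dimension bounded in terms of $d$. Choose $s\ge2w/\varepsilon$ so that, for any $x$ and $y$, a random $s$-subset estimates all their densities within $\varepsilon/2$ with probability at least $3/4$.

For an $s$-tuple of positions, consider two $\Lambda$-bounded models, the first having these positions and $|F_{ij}|\ge1/\Lambda$. Call the tuple *$\delta$-stable* if off-diagonal agreement within $\delta$ always implies $\|y_i-\varphi(x_i)\|\le\varepsilon$ for some $\varphi$ and all but $w$ nodes.

Every generic tuple is $\delta$-stable for some $\delta>0$. Otherwise, a convergent sequence of counterexamples would contradict Corollary 2. Fix $\delta$ so that a random tuple is unstable with probability at most $\varepsilon/8$. By Markov's inequality, with probability at least $1-\varepsilon/2$, at least three quarters of the $s$-subsets of our nodes are stable.

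A least-squares fit $M'$ satisfies

$$\sum_{\Omega}(M'_e-M_e)^2\le2\sum_{\Omega}\xi_e(M'_e-M_e).$$

At any fixed entrywise accuracy, the bounded models have a net of size $e^{O(n)}$. Apply Hoeffding's inequality and a union bound to pairs of net elements. For large $C'$, the average on the right is uniformly small, and the average on the left is uniformly close to the average over all pairs. Thus, with probability at least $1-\varepsilon/2$, the mean squared error over all pairs is at most $\delta^2/(4s^2)$.

On that event, $M$ and $M'$ agree within $\delta$ on at least three quarters of the $s$-subsets. Some subset has all three properties. The map $\varphi$ given by its stability is accurate on a fraction at least $1-w/s-\varepsilon/2\ge1-\varepsilon$ of all nodes. □

## VI. Exact Decomposition via Linear Algebra

### A. The Algorithm

We now take $G=0$ and choose which pairs to probe. Since distances are symmetric, $M_{ij}/M_{ji}=F_{ij}/F_{ji}$. Both parts of the algorithm use this cancellation.

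Each node receives a null vector $P_i$ and features $\hat u_i,\hat v_i$. The predicted latency is

$$\hat M_{ij}=\sqrt{\langle P_i,P_j\rangle}\;\hat u_i^\top\hat v_j. \tag{8}$$

Put $N=(d+2)(r^2+r+d)$, and number the seed nodes $0,\dots,N$.

**Algorithm 1** Seed Decomposition

1. Measure all ordered pairs in the seed. Form $T=(M_{ij}^2)_{1\le i,j\le N}$, with zero diagonal, and put $\omega_i=(M_{i0}/M_{0i})^2$.
2. Compute a basis of $\operatorname{col}(T)\cap\operatorname{diag}(\omega)\operatorname{col}(T^\top)$. Let $P_i^\top$ be the $i$th row of the matrix with these columns.
3. Find a symmetric $Q$ with $P_i^\top QP_i=0$ for all $i$ and $P_1^\top QP_2>0$. Change basis so that $Q$ becomes $\langle\cdot,\cdot\rangle$.
4. Set $\hat F_{ij}=M_{ij}/\sqrt{\langle P_i,P_j\rangle}$ for $i\ne j$. Set $\hat F_{ii}=\hat F_{iJ}\hat F_{IJ}^{-1}\hat F_{Ii}$, for any disjoint $r$-sets $I,J$ avoiding $i$.
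5. Factor $\hat F_{ij}=\hat u_i^\top\hat v_j$ with inner dimension $r$. Nodes $1,\dots,N$ are now located.

**Algorithm 2** Joining of a Node $i$

1. Choose any set $J$ of $2r-1$ located nodes. Measure $M_{ij}$ and $M_{ji}$ for $j\in J$.
2. Find a nonzero solution $(\hat u_i,\hat v_i)$ of $M_{ji}\,\hat u_i^\top\hat v_j=M_{ij}\,\hat u_j^\top\hat v_i$, $j\in J$. Choose its sign so that $M_{ij}/(\hat u_i^\top\hat v_j)>0$.
3. If $|J|<d+2$, enlarge $J$ to $d+2$ located nodes, measuring only $M_{ij}$ for the new ones.
4. Solve $\langle P_i,P_j\rangle=\big(M_{ij}/(\hat u_i^\top\hat v_j)\big)^2$, $j\in J$, for $P_i$.

Node $0$ joins using the seed measurements. To obtain Euclidean positions, apply a Lorentz matrix that makes the first coordinate of every $P_i$ nonzero, and divide each $P_i$ by that coordinate.

### B. Correctness Analysis

**Theorem 6.** *Let $(x,u,v)$ be a generic factorization on $n>N$ nodes, and let the measurements and the arithmetic be exact. For every choice of neighbors, Algorithms 1 and 2 recover the factorization up to equivalence, and (8) equals $M_{ij}$ for all pairs. They use at most*

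$$N(N+1)+n\max\{4r-2,\;2r+d+1\}$$

*measurements and $O(N^3+n(r+d)^3)$ arithmetic operations and square roots. Every factorization with the same $d$ and $r$ that reproduces these measurements is equivalent to $(x,u,v)$.*

*Proof.* We show that the output satisfies

$$P_i=\lambda_i^2gX(x_i),\qquad\hat u_i=Au_i/\lambda_i,\qquad\hat v_i=A^{-\top}v_i/\lambda_i \tag{9}$$

for a real Lorentz matrix $g$, an invertible $A$ and positive $\lambda_i$.

We use a standard interpolation fact. Suppose that a space of polynomials has dimension at most $m$, and that $m$ points are jointly generic over a field of definition of the space. Then no nonzero member vanishes at all of them. Indeed, some maximal minor of the evaluation matrix is a nonzero polynomial in the points.

*The intersection.* Let $\mathcal P$ be spanned by the products of a linear form in $X(x)$ and a quadratic form in $u$. Its dimension is $m=(d+2)r(r+1)/2\le N/2$. Let $\Xi$ and $\Xi'$ evaluate a basis of $\mathcal P$ at the points $(x_i,u_i)$ and $(x_i,v_i)$, respectively. Since

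$$T_{ij}=\langle X(x_i),X(x_j)\rangle(u_i^\top v_j)^2,$$

we have $T=\Xi B\Xi'^\top$ for a fixed invertible $B$. Interpolation gives $\operatorname{rank}T=m$. Hence $\operatorname{col}(T)=\operatorname{col}(\Xi)$ and $\operatorname{col}(T^\top)=\operatorname{col}(\Xi')$.

For every linear form $\psi$, the vector with entries

$$\psi(X(x_i))\,(u_i^\top v_0)^2=\omega_i\,\psi(X(x_i))\,(u_0^\top v_i)^2 \tag{10}$$

lies in the intersection. These vectors form a space of dimension $d+2$.

Conversely, a vector in the intersection gives $f_1,f_2\in\mathcal P$ such that

$$f_1(x,u)(u_0^\top v)^2-f_2(x,v)(u^\top v_0)^2$$

vanishes at nodes $1,\dots,N$. These polynomials form a space of dimension at most $2m\le N$, so this one vanishes identically. Fixing $v$ with $u_0^\top v=1$ shows that the vector has the form (10). The intersection therefore has dimension $d+2$, and $P_i=F_{i0}^2\,g_0X(x_i)$ for an invertible $g_0$.

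*The quadratic form.* The form $\langle g_0^{-1}\cdot,g_0^{-1}\cdot\rangle$ solves Step 3. Since $N\ge\binom{d+3}2$, interpolation shows that every solution vanishes on all vectors $g_0X(z)$. The solution is thus unique up to a positive factor. After the change of basis, the first equation of (9) holds.

*The seed features.* Off the diagonal, $\hat F_{ij}=F_{ij}/(\lambda_i\lambda_j)$. The block $\hat F_{IJ}$ is invertible by genericity. Since $\operatorname{rank}F\le r$, Step 4 gives the same formula on the diagonal. Step 5 then gives the rest of (9).

*A joining node.* Write $\hat u_i=Ap$ and $\hat v_i=A^{-\top}p'$. After $D_{ij}/\lambda_j$ is cancelled, the equations in Step 2 of Algorithm 2 say that

$$(u^\top v_i)(p^\top v)-(u_i^\top v)(u^\top p')$$

vanishes at $(u_j,v_j)$ for $j\in J$. This polynomial is zero exactly when $v_ip^\top=p'u_i^\top$, that is, when $(p,p')=t(u_i,v_i)$ for a scalar $t$. These polynomials therefore form a space of dimension $2r-1$. By interpolation, the solutions of Step 2 form exactly this line.

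The sign rule gives $t>0$. The right side in Step 4 is then $D_{ij}^2\lambda_j^2/t^2$. The vectors $P_j$ span $\mathbb R^{d+2}$, so the unique solution is $P_i=gX(x_i)/t^2$. This proves (9) with $\lambda_i=1/t$.

The number of probes for this node is $2(2r-1)+\max\{0,d+3-2r\}$, which equals the stated maximum. Gaussian elimination gives the operation count.

Finally, genericity was used only to show that the measurements are nonzero and that the matrices and spaces computed from them have the stated ranks and dimensions. These are properties of the data. Given them, the derivation of (9) applies to any factorization that reproduces the measurements. All such factorizations are therefore equivalent. □

### C. Relationships to Prior Algorithms

For a matrix of rank $r$, a node can join with $2r$ probes, as in IDES [3]. For pure distances, trilateration uses $d+1$. When $d\ge2r-3$, Algorithm 2 handles their product with exactly the sum of these numbers, which is one more per node than the leading term of (4). In all cases it uses less than twice that term.

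## VII. Concluding Remarks

For generic positions in dimension at least two, the distance-feature model has the meaning intended for it. Low-rank features without zero entries leave the geography determined, up to a Möbius map and $O(d^2r)$ nodes. For generic features and large enough networks, the optimal order of measurements determines the whole decomposition, and chosen probes allow it to be computed by linear algebra.

Several questions remain open. We have no polynomial-time algorithm that attains Theorem 4 from uniform samples when $d$ and $r$ grow. Theorem 5 gives no explicit dependence on the accuracy, and we have not analyzed the numerical stability of Algorithms 1 and 2. We also do not know whether the factor $d^2$ in Corollary 2 is needed.

## References

[1] T. S. E. Ng and H. Zhang, "Predicting Internet Network Distance with Coordinates-Based Approaches," in *Proc. IEEE INFOCOM*, 2002.

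[2] F. Dabek, R. Cox, F. Kaashoek, and R. Morris, "Vivaldi: A Decentralized Network Coordinate System," in *Proc. ACM SIGCOMM*, 2004.

[3] Y. Mao, L. K. Saul, and J. M. Smith, "IDES: An Internet Distance Estimation Service for Large Networks," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[4] Y. Liao, W. Du, P. Geurts, and G. Leduc, "DMFSGD: A Decentralized Matrix Factorization Algorithm for Network Distance Prediction," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[5] R. Zhu, B. Liu, D. Niu, Z. Li, and H. V. Zhao, "Network Latency Estimation for Personal Devices: A Matrix Completion Approach," *IEEE/ACM Trans. Netw.*, vol. 25, 2017.

[6] B. Liu, D. Niu, Z. Li, and H. V. Zhao, "Network Latency Prediction for Personal Devices: Distance-Feature Decomposition from 3D Sampling," in *Proc. IEEE INFOCOM*, 2015.

[7] E. J. Candès and B. Recht, "Exact Matrix Completion via Convex Optimization," *Found. Comput. Math.*, vol. 9, 2009.

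[8] E. Hariri, "Optimal Matrix Completion," arXiv:2611.40571, 2026.

[9] H. Yan et al., "Achieving Order-Optimal Matrix Completion via Nuclear Norm Minimization," arXiv:2612.05894, 2026.

[10] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix Completion in Almost-Verification Time," in *Proc. IEEE FOCS*, 2023.

[11] G. Ongie, R. Willett, R. D. Nowak, and L. Balzano, "Algebraic Variety Models for High-Rank Matrix Completion," in *Proc. ICML*, 2017.

[12] S. Chatterjee, "Matrix Estimation by Universal Singular Value Thresholding," *Ann. Statist.*, vol. 43, 2015.

[13] J. Xu, "Rates of Convergence of Spectral Methods for Graphon Estimation," in *Proc. ICML*, 2018.

[14] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing Generic Global Rigidity," *Amer. J. Math.*, vol. 132, 2010.

[15] A. Singer and M. Cucuringu, "Uniqueness of Low-Rank Matrix Completion by Rigidity Theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

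[16] F. J. Király, L. Theran, and R. Tomioka, "The Algebraic Combinatorial Approach for Low-Rank Matrix Completion," *J. Mach. Learn. Res.*, vol. 16, 2015.

[17] A. F. Beardon, *The Geometry of Discrete Groups*. Springer, 1983.

[18] A. Montanari, "Estimating Random Variables from Random Sparse Observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[19] P. Raghavendra and N. Tan, "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[20] V. Shoup and R. Smolensky, "Lower Bounds for Polynomial Evaluation and Interpolation Problems," in *Proc. IEEE FOCS*, 1991.

[21] S. V. Lokam, "Quadratic Lower Bounds on Matrix Rigidity," in *Proc. TAMC*, 2006.

[22] I. J. Schoenberg, "On Certain Metric Spaces Arising from Euclidean Spaces by a Change of Metric and Their Imbedding in Hilbert Space," *Ann. of Math.*, vol. 38, 1937.

[23] L. Rónyai, L. Babai, and M. K. Ganapathy, "On the Number of Zero-Patterns of a Sequence of Polynomials," *J. Amer. Math. Soc.*, vol. 14, 2001.

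[24] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers," *Mach. Learn.*, vol. 18, 1995.

[25] M. Talagrand, "Sharper Bounds for Gaussian and Empirical Processes," *Ann. Probab.*, vol. 22, 1994.

[26] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[27] M. Rosenlicht, "Toroidal Algebraic Groups," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

## Appendix: Proof for Lemma 1

We use Rosenlicht's unit theorem [27]: on a product of two irreducible varieties over an algebraically closed field, every invertible regular function is a product of invertible regular functions on the factors.

Replacing $V$ and $V'$ by nonempty Zariski-open subsets does not change the horizontal divisors or the orders along them. We may therefore assume that both varieties are smooth, that $x,x'$ are submersions, and that $y,y'$ have constant rank. We may also assume that every component of the zero set of $a$ is horizontal, and likewise for $b$ if $b\not\equiv0$. Since $K$ is algebraically closed, orders and dominance can be checked over $\mathbb C$.

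We need two observations.

*Reduced divisors.* Since $d\ge2$, the polynomial $q$ is square-free. The map $x-x'$ is a submersion on $V\times V'$, so the zero divisor of $a$ is reduced. The same holds for $b$ if $y$ is a submersion.

*Simple zeros.* Let $t\mapsto z(t)$ be a holomorphic disc in $V$. Write $x(t)=x(z(t))$, and suppose that $\dot x(0)\ne0$. The null vectors of $q$ span $\mathbb C^d$, again because $d\ge2$. Choose $w$ with $q(w)=0$ and $w^\top\dot x(0)\ne0$. For $c=x(0)-w$, the function $q(x(t)-c)$ has a simple zero at $t=0$. A simple zero persists for all $c$ in a Euclidean neighborhood.

The image under $x'$ of any nonempty Zariski-open subset of $V'$ is dense in $\mathbb C^d$ in the Euclidean topology. Every such subset therefore contains a point $z'$ for which $a(z(t),z')$ has a simple zero.

*Proof of (i).* By the second observation, $a$ vanishes somewhere on $V\times V'$. Each component of its zero set is horizontal, and by the first observation the order along it is one.

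*Proof of (ii).* The divisor of $ab$ is even, so $ab$ is locally the square of a holomorphic function. It therefore has no simple zero on any disc.

Suppose that $y$ has rank less than $d$. Choose $z_0\in V$ with $b(z_0,\cdot)\not\equiv0$. By the constant rank theorem, there is a disc through $z_0$ on which $y$ is constant and $\dot x(0)\ne0$. Apply the second observation to the open set where $b(z_0,z')\ne0$. On the resulting disc, $b$ is a nonzero constant and $a$ has a simple zero. This is a contradiction. Hence $y$ is a submersion, and by symmetry so is $y'$.

The divisors of $a$ and $b$ are now reduced and congruent modulo two, so they are equal. Thus $a/b$ is an invertible regular function on the smooth variety $V\times V'$. Rosenlicht's theorem gives units $\alpha$ on $V$ and $\alpha'$ on $V'$ with

$$\langle X(x),X(x')\rangle=\langle\alpha X(y),\alpha'X(y')\rangle. \tag{11}$$

Since $y'$ is dominant, we can choose $d+2$ points of $V'(K)$ at which the vectors $X(y')$ form a basis. Evaluating (11) at these points gives $\alpha X(y)=gX(x)$ for a constant matrix $g$ over $K$. This matrix is invertible, because the vectors $X(y)$ span the whole space.

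The quadratic form $\langle g\,\cdot,g\,\cdot\rangle$ vanishes on all $X(x)$, so it equals $c\langle\cdot,\cdot\rangle$ for some $c\ne0$. Substituting in (11) gives $\alpha'X(y')=c^{-1}gX(x')$. The matrix $g/\sqrt c$ is the required Lorentz matrix. □
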